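# A SHORT PROOF OF THE LEARNING RATES OF KERNEL RIDGE REGRESSION FOR STREAMING DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Sun and Wu proved three convergence theorems for the weighted average of kernel ridge regression (KRR) estimators trained on successive data blocks. We give a short, self-contained proof of all three. The variance of a local estimator is bounded by replacing one observation, and its bias by pairing the normal equation with the bias itself. The argument also gives more: the logarithmic factors disappear, no upper bound on the block sizes is needed, and the capacity-independent optimal rate holds for every source exponent $0<\beta\le1$ once the $s$-th block has size at least of order $s^{1/(2\beta)}$.

**Keywords.** Learning theory; kernel ridge regression; streaming data; algorithmic stability; underregularization.

**AMS subject classifications.** 68T05; 68Q32; 62G08.

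## 1. Introduction

When observations arrive in blocks, a cheap way to maintain a regression model is to fit each block once and keep a running average of the fits. Averaging reduces variance but does not remove bias. The difficulty in analyzing the method is therefore to control the bias of a fit made on a small block with a small regularization parameter.

Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbf E[y\mid x]$. Let $K$ be a Mercer kernel on $X$ and $H_K$ its reproducing kernel Hilbert space. Put $K_x=K(x,\cdot)$ and $\kappa^2=\sup_xK(x,x)$, so that $f(x)=\langle f,K_x\rangle_K$ and $|f(x)|\le\kappa\|f\|_K$ for $f\in H_K$. For a sample $D=\{(x_i,y_i)\}_{i=1}^n$ and $\lambda>0$, the KRR estimator is
$$
f_{D,\lambda}=\arg\min_{f\in H_K}\Big\{\frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\|f\|_K^2\Big\}.\tag{1.1}
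$$
An i.i.d. stream with law $\rho$ arrives in blocks $D_1,D_2,\dots$ of deterministic sizes $n_1,n_2,\dots$. Given deterministic parameters $\lambda_s>0$, the estimator at time $t$ is
$$
F_t=\sum_{s=1}^t\frac{n_s}{N_t}f_s,\qquad f_s=f_{D_s,\lambda_s},\qquad N_t=\sum_{s=1}^tn_s.\tag{1.2}
$$

This is the algorithm BSD-AKRR of Zheng, Sun and Wu [11]. It resembles distributed KRR [3, 10], except that $\lambda_s$ must be fixed before the final sample size is known. The main result of [11] is that it nevertheless attains the capacity-independent optimal rate $N_t^{-2\beta/(2\beta+1)}$, provided the source exponent $\beta$ exceeds $\frac16$ and the blocks grow at a sufficiently fast and regular polynomial pace.

Our aim is a simpler proof of this theorem and its two companions. The contributions are as follows.

(i) We show in a few lines that the bias of KRR is at most $1+\kappa^2/(n\lambda)$ times the approximation error, for all $n$ and $\lambda$.

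(ii) Together with a classical stability argument, this yields one inequality from which all three theorems of [11] follow, with no case distinctions in the exponents.

(iii) The resulting theorems need weaker hypotheses, and an elementary example shows that the growth exponent we require for the optimal rate is sharp for uniform bounds.

Section 2 states the results and compares the proof with earlier ones. Sections 3 and 4 contain the entire proof. The example is in Section 5.

## 2. Assumptions and main results

Write $\|\cdot\|_\rho$ and $\langle\cdot,\cdot\rangle_\rho$ for the norm and inner product of $L^2_{\rho_X}$, and $a\wedge b=\min(a,b)$. The integral operator $L_Kv=\int_Xv(x)K_x\,d\rho_X(x)$ is compact and positive on $L^2_{\rho_X}$. It takes values in $H_K$, and the reproducing property gives
$$
\langle L_Kv,h\rangle_K=\langle v,h\rangle_\rho\qquad(v\in L^2_{\rho_X},\ h\in H_K).\tag{2.1}
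$$
We work under the two assumptions of [11].

**Assumption 2.1.** *There is $M>0$ such that $|y|\le M$ almost surely.*

**Assumption 2.2.** *There are $0<\beta\le1$ and $g_\rho\in L^2_{\rho_X}$ such that $f_\rho=L_K^\beta g_\rho$.*

In both theorems below, $C$ depends only on $M,\kappa,\|g_\rho\|_\rho,\beta,\theta,a_0$ and $p$. The first concerns parameters chosen from the size of the current block.

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold, and let $n_s\ge a_0s^p$ for some $a_0,p>0$. If $\lambda_s=n_s^{-\theta}$ with $0<\theta<1$, then for all $t\ge 1$,*
$$
\mathbf E\|F_t-f_\rho\|_\rho^2\le CN_t^{-\left[(1-\theta)\wedge\frac{2\beta\theta p}{p+1}\right]}.\tag{2.2}
$$

The second concerns underregularization, where the parameter is chosen from the number of observations seen so far.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold, and let $n_s\ge a_0s^p$ for some $a_0,p>0$. If $\lambda_s=N_s^{-\theta}$ with $0<\theta\le\frac p{p+1}$, then for all $t\ge1$,*
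$$
\mathbf E\|F_t-f_\rho\|_\rho^2\le CN_t^{-[(1-\theta)\wedge2\beta\theta]}.\tag{2.3}
$$
*In particular, if $p\ge\frac1{2\beta}$, the choice $\theta=\frac1{2\beta+1}$ gives*
$$
\mathbf E\|F_t-f_\rho\|_\rho^2\le CN_t^{-\frac{2\beta}{2\beta+1}}.\tag{2.4}
$$

These statements contain the three theorems of [11].

- Theorem 2.1 of [11] is (2.2) for $\theta\le\frac34$, with an additional logarithm in a borderline case.
- Theorem 2.2 of [11] has the hypotheses of our Theorem 2.2 together with $\theta\le\frac1{2\beta}$. Its decay exponent is a minimum of three numbers, two of which are $1-\theta$ and $2\beta\theta(1-\frac{2\beta\theta}{p+1})$, and it has a logarithm when $p=2$. It therefore follows from (2.3).
- Theorem 2.3 of [11], the main theorem, assumes $a_1s^p\le n_s\le a_2s^p$. It asserts (2.3) for $\theta\le\frac{3p}{4(p+1)}$, and (2.4) for $\beta>\frac16$ and $p\ge\frac4{6\beta-1}$. Since $\frac4{6\beta-1}>\frac1{2\beta}$, both assertions follow from our Theorem 2.2 with $a_0=a_1$.

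### 2.1. Connections and comparisons with earlier proofs

The variance bound in [11] adapts the leave-one-out analysis of Zhang [9]. It compares estimators built from $n$ and $n+1$ points, and a second proposition is needed to handle the difference between their penalties. We replace a point instead of adding one, so the two estimators have the same law and that step is unnecessary. The replacement argument is classical; see Bousquet and Elisseeff [1] and [5, Chapter 13], and see [8] for a finer stability analysis of ridge regression. We claim no novelty for Proposition 3.1.

The bias bound in [11] compares square roots of the empirical and population operators. It uses an operator monotonicity inequality, a resolvent identity for square roots and an operator norm estimate. Proposition 3.2 replaces these by self-adjointness and the Cauchy–Schwarz inequality. Its starting identity is standard [6], the passage to noise-free responses is used in [7, 10], and the appearance of two centered factors is akin to the second order decomposition of Lin, Guo and Zhou [3]. The step that shortens the proof is to move one of these factors onto the deterministic bias vector, where only a scalar second moment is needed.

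The closest related work is that of Sun and Wu [7], who refine the leave-one-out method for distributed KRR under a finite variance assumption. For $\beta\le\frac12$ their bias bound has the same order as ours. For $\beta>\frac12$, Theorem 1 of their arXiv version has an extra term $\lambda^\beta n^{-\beta/2-1/4}$ and requires $n\lambda\ge1$. That condition can fail in Theorem 2.2, since a small block may follow a very large one.

Mourtada and Rosasco [4] give an elementary analysis of ridge regression by exchangeability, the Sherman–Morrison formula and operator convexity. The factor $1+\kappa^2/(n\lambda)$ appears there too, but their squared bias term has order $\lambda^{(2\beta)\wedge1}$, which is too large for $\beta>\frac12$. Lin and Cevher [2] treat distributed spectral algorithms for all $\beta$ by a much longer integral operator analysis. The papers [2, 3, 4] also give capacity-dependent bounds, which we do not pursue.

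## 3. Error bounds for local estimators

Fix $t$ and put $w_s=n_s/N_t$. By independence of the blocks and the triangle inequality,
$$
\mathbf E\|F_t-f_\rho\|_\rho^2\le\sum_{s=1}^tw_s^2\,\mathbf E\|f_s-\mathbf Ef_s\|_\rho^2+\Big(\sum_{s=1}^tw_s\|\mathbf Ef_s-f_\rho\|_\rho\Big)^2.\tag{3.1}
$$
It thus suffices to study one block $D$ of size $n$. Throughout this section,
$$
f=f_{D,\lambda},\qquad f_\lambda=L_K(L_K+\lambda I)^{-1}f_\rho\in H_K,\qquad\delta=\frac{\kappa^2}{n\lambda}.
$$
Comparison with the zero function in (1.1) gives $\lambda\|f\|_K^2\le M^2$, so all expectations below exist.

We have the two normal equations
$$
\lambda f=\frac1n\sum_{i=1}^n(y_i-f(x_i))K_{x_i},\tag{3.2}
$$
$$
\lambda f_\lambda=L_K(f_\rho-f_\lambda).\tag{3.3}
$$
The first says that the gradient in (1.1) vanishes at $f$. The second follows from $f_\rho-f_\lambda=\lambda(L_K+\lambda I)^{-1}f_\rho$. The same formula, Assumption 2.2 and the inequality $\mu^\beta\lambda^{1-\beta}\le\mu+\lambda$ give
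$$
\|f_\rho-f_\lambda\|_\rho\le\sup_{\mu\ge0}\frac{\lambda\mu^\beta}{\mu+\lambda}\,\|g_\rho\|_\rho\le\lambda^\beta\|g_\rho\|_\rho.\tag{3.4}
$$

We begin with the variance.

**Proposition 3.1.** *Under Assumption 2.1,*
$$
\mathbf E\|f-\mathbf Ef\|_\rho^2\le\mathbf E\|f-f_\lambda\|_\rho^2\le4M^2\delta(1+\delta).
$$

*Proof.* The first inequality holds because the mean minimizes the expected squared distance.

Let $f'$ be the estimator obtained when $(x_1,y_1)$ is replaced by an independent observation $(x_0,y_0)$. Put
$$
u=f-f',\qquad r=y_1-f(x_1),\qquad r'=y_0-f'(x_0).
$$
The residuals $r$ and $r'$ have the same law. Subtract the equations (3.2) for $f$ and $f'$ and take the inner product with $u$:
$$
n\lambda\|u\|_K^2=r\,u(x_1)-r'u(x_0)-\sum_{i=2}^nu(x_i)^2\le\kappa(|r|+|r'|)\|u\|_K.
$$
Hence $|u(x_0)|\le\delta(|r|+|r'|)$. Since $y_0-f(x_0)=r'-u(x_0)$, Minkowski's inequality gives
$$
\mathbf E(y_0-f(x_0))^2\le(1+2\delta)^2\,\mathbf Er^2.\tag{3.5}
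$$

Let $J(g)=\int(y-g(x))^2d\rho+\lambda\|g\|_K^2$. By symmetry, the minimum in (1.1) has expectation $\mathbf Er^2+\lambda\mathbf E\|f\|_K^2$. Therefore
$$
\mathbf Er^2+\lambda\mathbf E\|f\|_K^2\le J(g)\qquad\text{for every fixed }g\in H_K,\tag{3.6}
$$
and $g=0$ gives $\mathbf Er^2\le M^2$. When $J$ is expanded around $f_\lambda$, the linear term vanishes by (2.1) and (3.3), so
$$
J(f)-J(f_\lambda)=\|f-f_\lambda\|_\rho^2+\lambda\|f-f_\lambda\|_K^2.
$$
Using (3.6) with $g=f_\lambda$ and then (3.5), we conclude that
$$
\mathbf E\|f-f_\lambda\|_\rho^2\le\mathbf EJ(f)-J(f_\lambda)\le\mathbf E(y_0-f(x_0))^2-\mathbf Er^2\le4\delta(1+\delta)M^2.\qquad\blacksquare
$$

The bias estimate is the key step.

**Proposition 3.2.** *Under Assumption 2.1,*
$$
\|\mathbf Ef-f_\lambda\|_\rho\le\delta\,\|f_\rho-f_\lambda\|_\rho.
$$
*If Assumption 2.2 also holds, then $\|\mathbf Ef-f_\rho\|_\rho\le(1+\delta)\lambda^\beta\|g_\rho\|_\rho$.*

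*Proof.* Let $Tv=\frac1n\sum_{i=1}^nv(x_i)K_{x_i}$ and $\Delta=T-L_K$. On $H_K$, both $T$ and $L_K$ are self-adjoint and positive. For a fixed $v\in L^2_{\rho_X}$, the vector $Tv$ is an average of $n$ i.i.d. vectors with mean $L_Kv$. Thus
$$
\mathbf E\,\Delta v=0,\qquad\mathbf E\|\Delta v\|_K^2\le\frac1n\mathbf E\|v(x_1)K_{x_1}\|_K^2\le\frac{\kappa^2}n\|v\|_\rho^2.\tag{3.7}
$$

Put
$$
e=f_\rho-f_\lambda,\qquad h=\mathbf E[f\mid x_1,\dots,x_n]-f_\lambda,\qquad b=\mathbf Eh=\mathbf Ef-f_\lambda.
$$
Taking the conditional expectation of (3.2) and subtracting (3.3) gives $\lambda h=T(e-h)-L_Ke$. We write this in two ways:
$$
(T+\lambda I)h=\Delta e,\qquad\qquad(L_K+\lambda I)h=\Delta e-\Delta h.
$$
The first form gives $\|h\|_K\le\|\Delta e\|_K/\lambda$. The expectation of the second is $(L_K+\lambda I)b=-\mathbf E[\Delta h]$. By (2.1) and the self-adjointness of $\Delta$,
$$
\|b\|_\rho^2\le\langle(L_K+\lambda I)b,b\rangle_K=-\mathbf E\langle h,\Delta b\rangle_K\le\frac1\lambda\,\mathbf E\big[\|\Delta e\|_K\|\Delta b\|_K\big]\le\delta\,\|e\|_\rho\|b\|_\rho.
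$$
The last step is the Cauchy–Schwarz inequality followed by (3.7), which applies because $e$ and $b$ are deterministic. This proves the first claim. The second follows from the triangle inequality and (3.4). $\blacksquare$

## 4. Learning rates of the averaged estimator

Write $N=N_t$, $\delta_s=\kappa^2/(n_s\lambda_s)$ and
$$
v_s=w_s(1+\delta_s)=\frac{n_s+\kappa^2/\lambda_s}{N}.
$$
In both theorems $\lambda_s\ge N^{-\theta}$ for $s\le t$, so $w_s\delta_s\le\kappa^2N^{\theta-1}$. Inserting Propositions 3.1 and 3.2 into (3.1) gives
$$
\mathbf E\|F_t-f_\rho\|_\rho^2\le4\kappa^2M^2N^{\theta-1}\sum_{s=1}^tv_s+\|g_\rho\|_\rho^2\Big(\sum_{s=1}^tv_s\lambda_s^\beta\Big)^2.\tag{4.1}
$$
The growth condition serves only to bound the number of blocks. It implies $N\ge a_0t^{p+1}/(p+1)$, that is,
$$
\frac tN\le AN^{-\frac p{p+1}},\qquad A=\Big(\frac{p+1}{a_0}\Big)^{\frac1{p+1}}.\tag{4.2}
$$

*Proof of Theorem 2.1.* Here $\delta_s=\kappa^2n_s^{\theta-1}\le\kappa^2$. Hence $v_s\le(1+\kappa^2)w_s$ and $\sum_sv_s\le1+\kappa^2$. Since $\beta\theta<1$, Jensen's inequality gives
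$$
\sum_{s=1}^tw_s\lambda_s^\beta=\sum_{s=1}^tw_s\Big(\frac1{n_s}\Big)^{\beta\theta}\le\Big(\sum_{s=1}^t\frac{w_s}{n_s}\Big)^{\beta\theta}=\Big(\frac tN\Big)^{\beta\theta}.
$$
Now (2.2) follows from (4.1) and (4.2). $\blacksquare$

*Proof of Theorem 2.2.* Let $0\le\gamma\le1$ and $N_0=0$. Since $n_sN_s^{-\gamma\theta}\le\int_{N_{s-1}}^{N_s}\tau^{-\gamma\theta}d\tau$, we have
$$
\sum_{s=1}^tv_s\lambda_s^\gamma=\frac1N\sum_{s=1}^tn_sN_s^{-\gamma\theta}+\frac{\kappa^2}N\sum_{s=1}^tN_s^{(1-\gamma)\theta}\le\Big(\frac1{1-\gamma\theta}+\kappa^2\,tN^{\theta-1}\Big)N^{-\gamma\theta}.
$$
By (4.2) and $\theta\le\frac p{p+1}$, the bracket is at most $B=p+1+\kappa^2A$. Using $\gamma=0$ and $\gamma=\beta$ in (4.1), we obtain
$$
\mathbf E\|F_t-f_\rho\|_\rho^2\le4\kappa^2M^2B\,N^{-(1-\theta)}+\|g_\rho\|_\rho^2B^2N^{-2\beta\theta}.
$$
This proves (2.3). Finally, $p\ge\frac1{2\beta}$ is equivalent to $\frac1{2\beta+1}\le\frac p{p+1}$, so $\theta=\frac1{2\beta+1}$ is admissible and gives (2.4). $\blacksquare$

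## 5. Slowly growing blocks do not give the optimal rate

It is shown in [11] that BSD-AKRR can fail to converge when the blocks have equal size. The following example, which is not needed for the theorems above, quantifies the obstruction.

**Proposition 5.1.** *Let $0<\beta\le1$ and let $n\ge1$ be an integer. There are $X,K,\rho$ satisfying Assumptions 2.1 and 2.2 with $M=\kappa=\|g_\rho\|_\rho=1$ such that, whenever $n_1,\dots,n_t\le n$ and for any positive $\lambda_1,\dots,\lambda_t$,*
$$
\mathbf E\|F_t-f_\rho\|_\rho^2\ge\tfrac14(2n)^{-2\beta}.
$$

*Proof.* Let $\rho_X$ be uniform on $X=\{1,\dots,2n\}$, let $K(i,j)=\mathbf 1_{\{i=j\}}$, and let $y$ be the constant $c=(2n)^{-\beta}$. Then $L_K=I/(2n)$ and $g_\rho=1$. If the point $j$ occurs $k$ times in $D_s$, equation (3.2) gives
$$
f_s(j)=\frac{ck}{k+n_s\lambda_s}\le c\,\mathbf 1_{\{k\ge1\}}.
$$
The event $k\ge1$ has probability at most $n_s/(2n)\le\frac12$. Hence $\mathbf EF_t(j)\le c/2$ for every $j$, and
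$$
\mathbf E\|F_t-f_\rho\|_\rho^2\ge\|\mathbf EF_t-f_\rho\|_\rho^2\ge c^2/4.\qquad\blacksquare
$$

For bounded block sizes, this is a single problem on which no choice of regularization parameters gives convergence.

For $a_1s^p\le n_s\le a_2s^p$, take $n=\max_{s\le t}n_s$, which is of order $N_t^{p/(p+1)}$. The lower bound is then of order $N_t^{-2\beta p/(p+1)}$, and this decays more slowly than (2.4) when $p<\frac1{2\beta}$. So the condition $p\ge\frac1{2\beta}$ cannot be weakened if, as in Theorem 2.2, the constant depends on the problem only through $M,\kappa,\|g_\rho\|_\rho$ and $\beta$. Here the example varies with $t$, so the conclusion concerns uniform bounds only.

## References

[1] O. Bousquet and A. Elisseeff, *Stability and generalization*, J. Mach. Learn. Res., 2:499–526, 2002.

[2] J. Lin and V. Cevher, *Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms*, arXiv:1801.07226.

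[3] S.-B. Lin, X. Guo, and D.-X. Zhou, *Distributed learning with regularized least squares*, J. Mach. Learn. Res., 18(92):1–31, 2017.

[4] J. Mourtada and L. Rosasco, *An elementary analysis of ridge regression with random design*, arXiv:2203.08564, 2022.

[5] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning: From Theory to Algorithms*, Cambridge University Press, 2014.

[6] S. Smale and D.-X. Zhou, *Learning theory estimates via integral operators and their approximations*, Constr. Approx., 26:153–172, 2007.

[7] H. Sun and Q. Wu, *Optimal rates of distributed regression with imperfect kernels*, J. Mach. Learn. Res., 22, 2021; arXiv:2006.16744.

[8] T. Vaškevičius and N. Zhivotovskiy, *Suboptimality of constrained least squares and improvements via non-linear predictors*, arXiv:2009.09304.

[9] T. Zhang, *Leave-one-out bounds for kernel methods*, Neural Comput., 15(6):1397–1437, 2003.

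[10] Y. Zhang, J.C. Duchi, and M.J. Wainwright, *Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates*, J. Mach. Learn. Res., 16:3299–3340, 2015.

[11] X. Zheng, H. Sun, and Q. Wu, *Regularized least square kernel regression for streaming data*, Commun. Math. Sci., 19(6):1533–1548, 2021.
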